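# WHETHER TIME PHASING CHANGES THE VALUE OF MAX-MIN ALLOCATION WITH DEVELOPMENT COSTS AND PRIOR INVESTMENTS IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Shere asked how the time phasing of procurements affects his max-min allocation model. Here both budgets are released in equal installments, spending is observed and irrevocable, and the payoff is collected at the end. If the first player has no unpaid price of admission, phasing leaves the value unchanged exactly when the static payoff has a saddle point. With prices on both sides and prior investments, the same question is undecidable, already for Shere's exponential payoff and a fixed, very large number of systems. In that setting the phased value is not definable in any o-minimal structure. Unless P = NP, it also cannot be approximated in time polynomial in the input length and the number of digits required.

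## CONTENTS

I. INTRODUCTION
II. MATHEMATICAL ANALYSIS
III. OBSERVATIONS AND CONCLUSIONS
IV. ACKNOWLEDGMENT

## I. INTRODUCTION

The max-min model of Shere [1] is considered with funds that arrive over time. A player can then make part payments on a development program that he never completes, in order to draw the opponent's money into the wrong countermeasures. It is shown that no algorithm can determine whether this freedom is worth anything.

There are $n$ systems. Units are chosen so that each player has one unit of new funds. The allocations $x$ and $y$ therefore lie in the unit simplex $\Delta\subset\mathbb R^n$. The x-player receives

$$F(x,y)=\sum_{i=1}^n v_i\,(s_i+x_i-q_i)^+\,\psi\big(a_i(y_i-r_i)^+\big).\tag{1.1}$$

Here $q_i,r_i\ge0$ are the two players' prices of admission, $s_i\ge0$ is the x-player's prior investment, and $v_i,a_i>0$. Two laws are treated together:

$$\psi(u)=e^{-u}\qquad\text{and}\qquad\psi(u)=\big((1-u/2)^+\big)^2.\tag{1.2}$$

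The first gives example (1.6) of [1]. The second is included to show that the results do not depend on transcendental functions. In algorithmic statements the data belong to a field $\mathbb F$, which is $\mathbb Q(e)$ for the first law and $\mathbb Q$ for the second. Arithmetic and comparison are effective in both fields.

Let each budget be released in $K$ equal installments, with the x-player moving first in every period. The value is

$$V_K=\max_{x^1\in\Delta}\min_{y^1\in\Delta}\cdots\max_{x^K\in\Delta}\min_{y^K\in\Delta}F\Big(\frac{x^1+\dots+x^K}{K},\frac{y^1+\dots+y^K}{K}\Big).\tag{1.3}$$

Thus $V_1$ is Shere's residual value. Either player may repeat one allocation throughout, so

$$V_1\le V_K\le \bar V:=\min_y\max_xF(x,y).$$

Call $V_\infty=\sup_KV_K$ the *phased value*. It is also the limit of $V_K$. An instance is *neutral* if $V_\infty=V_1$, so that the static plan stays optimal for every number of installments.

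Danskin [2] solved the static exponential problem without prices or prior investments, and [1, 3] introduced these features. The report [1] closes by asking about time phasing. Among discrete relatives of the model, knapsack interdiction is $\Sigma_2^p$-complete [4] and has an approximation scheme [5], while multistage interdiction games reach PSPACE-completeness [6].

The limit of (1.3) is a differential game with simple motions. Bounds and, in special cases, formulas for such games are given in [7, 8]. Undecidability is known for continuous models whose velocities depend on the position [9], which have obstacles and finitely many modes [10], or which have a discrete control graph [11]. None of these devices is present in (1.3). The available moves never change, and only a separable function of the final totals matters.

The main result, Theorem 10, is as follows. Fix a number $m$ of variables and a bound on the degree. To each suitably scaled polynomial $\Phi$ there corresponds an instance of (1.1), with a fixed number of systems, such that

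$$\text{the instance is neutral}\iff \Phi(k)\le0\ \text{ for every }k\in\mathbb N^m,\tag{1.4}$$

where $\mathbb N=\{0,1,\dots\}$. These instances use prices of admission on both sides and prior investments by the x-player.

Section II proves (1.4) and its consequences, after giving a finite criterion for the case in which the x-player has no price left to pay. Section III discusses what can still be computed and what remains open.

## II. MATHEMATICAL ANALYSIS

The analysis has three parts. The first contains two general facts about (1.3). The second represents a polynomial by an auxiliary shipping game. The third realizes that game through part payments in (1.1). Throughout, $|\cdot|$ is the $\ell^1$ norm and $\mathbf 1$ is a vector of ones.

The first two statements hold for any payoff $F$ on $\Delta\times\Delta$ with Lipschitz constant $\Lambda$.

**Lemma 1.** $V_\infty-2\Lambda/K\le V_K\le V_\infty$.

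**Proof.** Fix $J$. In the $K$-period game, interpolate the y-player's cumulative spending linearly to a path $y(t)$, $0\le t\le1$. Feed its increments over intervals of length $1/J$ to an optimal x-strategy for the $J$-period game. The resulting interpolated path $\tilde x(t)$ depends only on $y$ up to time $t$.

The x-player spends his first installment arbitrarily and then follows $\tilde x$ with delay $1/K$. He ends within $2/K$ of $\tilde x(1)$. Hence $V_K\ge V_J-2\Lambda/K$ for every $J$. ∎

**Theorem 2.** *Suppose $F$ is concave in $x$, as is the case in (1.1) when $q_i\le s_i$ for all $i$. Then the instance is neutral if and only if $V_1=\bar V$.*

**Proof.** Sufficiency follows from $V_1\le V_K\le\bar V$. For necessity, let the x-player use a static optimum $x^*$ for $K-1$ periods. The final $y$ is then within $2/K$ of a known point $\hat y\in\Delta$. In the last period he plays a best reply $x'$ to $\hat y$. By concavity he receives at least

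$$\Big(1-\frac1K\Big)F(x^*,y)+\frac1KF(x',y)\ \ge\ V_1+\frac{\bar V-V_1}{K}-\frac{2\Lambda}{K^2}.$$

If $\bar V>V_1$, this exceeds $V_1$ for large $K$. ∎

**Notation.** Fix $m,g\ge1$. Let $\mathcal P$ be the space of real polynomials in $m$ variables of degree at most $g$, and put $d=1+\dim\mathcal P$. A polynomial is identified with its coefficient vector, constant term first. For $w\in\mathbb R^d$ put

$$\operatorname{acc}(w)=w_1-(\mathbf 1\cdot w)/d.$$

Given matrices $P_\alpha$ and a word $W=\alpha_1\cdots\alpha_L$, possibly empty, write $P_W=P_{\alpha_L}\cdots P_{\alpha_1}$. Constants below, including those implied by $O(\cdot)$, depend only on $m$, $g$ and $\psi$.

**Lemma 3.** *There are a rational $\gamma>0$, rational $d\times d$ matrices $P_\alpha$ with positive entries and unit column sums, indexed by $2m$ letters, and a rational affine map $\Phi\mapsto\pi$, with the following properties for $|\Phi|\le1$.*

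*(i) $\pi$ is a probability vector with entries at least $1/(2d)$.*

*(ii) Each word $W$ of length $L$ determines a point $k_W\in\mathbb N^m$ with $\operatorname{acc}(P_W\pi)=\gamma^{L+1}\Phi(k_W)$.*

*(iii) Every $k\in\mathbb N^m$ equals $k_W$ for a word of length at most $m\log_2(2+2|k|)$.*

**Proof.** The letters are the substitutions $k_i\mapsto2k_i$ and $k_i\mapsto2k_i+1$. Each acts on $\mathcal P$ by an integer matrix $R_\alpha$. After a word of substitutions, the constant term is the value of $\Phi$ at a point $k_W$. Binary expansion gives (iii).

The map $\iota\Phi=(\Phi,-\mathbf 1\cdot\Phi)$ identifies $\mathcal P$ with the zero-sum hyperplane of $\mathbb R^d$. Define

$$P_\alpha\mathbf 1=\mathbf 1,\qquad P_\alpha\,\iota\Phi=\gamma\,\iota R_\alpha\Phi,\qquad \pi=\mathbf 1/d+\gamma\,\iota\Phi .$$

The matrices preserve coordinate sums, and their entries tend to $1/d$ as $\gamma\to0$. A small rational $\gamma\le1/(2d)$ gives positivity and (i). Since $\operatorname{acc}(\mathbf 1)=0$ and $\operatorname{acc}(\iota\Phi)=\Phi(0)$, (ii) follows. ∎

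**Notation (the shipping game).** Two depots, $h=0,1$, hold stocks of $d$ goods. A *channel* $c=(h,\alpha)$ removes a vector $\eta$ from depot $h$ and delivers $\frac12P_\alpha\eta$ to the other depot.

An *action* is a pair consisting of a request and a service. The request is "load $j$" or "order $c$", where $1\le j\le d$ and $c$ is a channel. The service is "idle" or "ship good $j$ on channel $c$", for any $j$ and $c$. The *mode* of an action is $0$ if its request is a load, and $c$ if its request is "order $c$".

A *record* $\zeta$ assigns a nonnegative weight to each action. It determines linearly:

- $\xi_\mu$, the total weight of the actions of mode $\mu$;
- $\lambda_j$, the total weight of the actions that load $j$;
- $\eta_{cj}$, twice the total weight of the actions that ship $j$ on $c$.

The backlogs and stocks are

$$\beta_c=\xi_c-\mathbf 1\cdot\eta_c,\qquad w^h=(1-h)\lambda-\sum_\alpha\eta_{(h,\alpha)}+\frac12\sum_\alpha P_\alpha\eta_{(1-h,\alpha)}.\tag{2.1}$$

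The *tests* are the following functions of $\zeta$, for all values of the indices:

$$-w^h_j,\quad-\beta_c,\quad\min\{\beta_{(h,\alpha)},\mathbf 1\cdot w^h\},\quad\operatorname{acc}(w^h),\quad\lambda_j-\pi_j|\zeta|,\quad 0.\tag{2.2}$$

A record *passes* if no test is positive. The third test says that an order may wait only at an empty depot. The zero test is needed in Lemma 9.

Play starts from $\zeta=0$. A *call* prescribes a nonnegative increment of $\xi$. An *answer* is a nonnegative increment of $\zeta$ that produces it.

**Lemma 4.** *If $\Phi\le0$ on $\mathbb N^m$, then successive calls can be answered, without knowledge of later calls, so that the record always passes.*

**Proof.** Let $\mathcal C$ be the set of $w\ge0$ with $\operatorname{acc}(P_Ww)\le0$ for all words $W$. It is a closed convex cone, is invariant under every $P_\alpha$, and contains $\pi$. The answers maintain these conditions:

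- $\lambda=\xi_0\pi$, $\beta\ge0$, and $w^0,w^1\in\mathcal C$;
- a depot with a positive backlog is empty.

Together they imply that the record passes.

Given a call of total $t>0$, enter its orders and load in the proportions $\pi$. Consider the additional shipments that leave $\beta\ge0$ and both stocks in $\mathcal C$. They form a compact set containing zero. Choose one of greatest total. If $\beta_{(h,\alpha)}>0$ and $w^h\ne0$ afterward, a small multiple of $w^h$ could still be shipped on $(h,\alpha)$. Maximality therefore restores all the conditions.

It remains to show that these shipments fit into an answer. Let $o_h$ be the amount shipped from depot $h$. Let $t_h$ be the part of the call ordered from that depot, with the load counted in $t_0$. If the depot had no backlog before the call, then $o_h\le t_h$. Otherwise it was empty, and $o_h\le t_h+\frac12o_{1-h}$. Addition gives $o_0+o_1\le2t$.

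The shipping services thus need weight at most $t$. Give the remaining weight to "idle", and pair requests with services in product proportions. ∎

To a word $W=\alpha_1\cdots\alpha_L$ associate calls numbered $0,\dots,L$. Call $0$ is one unit of mode $0$. Call $i\ge1$ is $2^{1-i}$ units of the channel $((i-1)\bmod2,\alpha_i)$. Let $X^i$ be the sum of calls $0$ through $i$, and note that $|X^L|<3$.

**Lemma 5.** *There is a constant $C_1$ with the following property. Suppose the records $\zeta^0\le\dots\le\zeta^L$ satisfy $|\xi(\zeta^i)-X^i|\le\theta$, and no test exceeds $\theta$ at any of them. Then $\operatorname{acc}(P_W\pi)\le C_1^{L+1}\theta$.*

**Proof.** Put $\pi^i=P_{\alpha_i}\cdots P_{\alpha_1}\pi$. At record $i$, with $h=i\bmod2$, define the error

$$\epsilon_i=\theta+|\beta|+|w^h-2^{-i}\pi^i|+|w^{1-h}|.$$

At record $0$, both $|\zeta|$ and $|\lambda|$ are $1+O(\theta)$, so the load tests give $\lambda=\pi+O(\theta)$. The orders are $O(\theta)$, so the backlog tests give $\eta=O(\theta)$. Hence $\epsilon_0=O(\theta)$.

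Let $c=(h,\alpha_{i+1})$ be the next channel called, and let $\eta'$ be the increment of $\eta_c$. The load increases by $O(\theta)$. The backlog tests limit the new shipments on every other channel to $O(\epsilon_i)$. At record $i+1$, therefore,

$$w^h=2^{-i}\pi^i-\eta'+O(\epsilon_i),\qquad\beta_c=2^{-i}-\mathbf 1\cdot\eta'+O(\epsilon_i).$$

Thus $\beta_c$ and $\mathbf 1\cdot w^h$ differ by $O(\epsilon_i)$. Their minimum is at most $\theta$, while $\beta_c$ and each coordinate of $w^h$ are at least $-\theta$. It follows that $\beta_c$ and $w^h$ are $O(\epsilon_i)$. Consequently $\eta'=2^{-i}\pi^i+O(\epsilon_i)$ and

$$w^{1-h}=2^{-i-1}\pi^{i+1}+O(\epsilon_i).$$

This proves $\epsilon_{i+1}=O(\epsilon_i)$. At the last record, the fourth test gives $2^{-L}\operatorname{acc}(\pi^L)\le O(\epsilon_L)$, as required. ∎

The shipping game is now placed inside (1.1). The x-player's part payments will be the calls, and the y-player's part payments will be the answers. The x-player applies a test by choosing which new system to complete.

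**Notation (accounts and options).** After multiplication by a positive constant, each test has the form

$$\min_{\ell\in\mathcal L}\ \ell\cdot\zeta-\rho|\zeta|,\tag{2.3}$$

where $\mathcal L$ consists of one or two rational vectors with entries in $[0,1]$. A load test already has this form, with $\rho=\pi_j$. For any other test, scale its coefficients into $[-\frac12,\frac12]$, add $\frac12$ to each, and take $\rho=\frac12$. Only the numbers $\rho=\pi_j$ depend on $\Phi$.

Let $N$ be a common denominator of all the vectors $\ell$. The *accounts* are $N$ copies of each action, together with one reserve account. Each *option* $b$ has a rate $\rho_b\in[1/(2d),1]$ and a family $\mathcal T_b$ of sets of accounts. There are two kinds.

- Each mode $\mu$ is an option of rate $1$. Its family has one member, the set of all copies of actions of mode $\mu$.
- Take a test (2.3). For each $\ell\in\mathcal L$ select a set $H_\ell$ consisting of exactly $N\ell_\nu$ copies of each action $\nu$. Every such selection is an option of rate $\rho$. Its family consists of the complements of the sets $H_\ell$.

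Let $B$ be the number of options. Give the accounts the *sizes* $p_i=\delta,2\delta,4\delta,\dots$, where $\delta>0$ is rational and the total is at most $1/8$. Choose distinct positive numbers $D_b<\delta/(4d)$, each the reciprocal of an even integer, and put

$$\sigma_b=\tfrac12+D_b .$$

For every pair $(b,T)$ with $T\in\mathcal T_b$, introduce a *filler* of size $\sigma_b-\sum_{i\in T}p_i$.

**Lemma 6.** *A set of accounts and fillers has total size $\sigma_b$ if and only if it consists of some $T\in\mathcal T_b$ and the filler $(b,T)$.*

**Proof.** The accounts total at most $1/8$, each filler exceeds $3/8$, and $1/2<\sigma_b<5/8$. A set of size $\sigma_b$ therefore contains exactly one filler, say $(b',T')$. Then $D_b-D_{b'}$ is an integer multiple of $\delta$, which forces $b'=b$. By uniqueness of binary expansion, the accounts in the set are those of $T'$. The converse holds by definition. ∎

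**Notation (the instance).** Both laws (1.2) are nonnegative and nonincreasing. They satisfy

$$1-u\le\psi(u)\le e^{-u},\tag{2.4}$$

with equality on the left only at $u=0$. They also satisfy

$$1-u+u^2/4\le\psi(u)\le1+2|u|\qquad(|u|\le1).\tag{2.5}$$

Put $A=\psi(-1)-1>1$ and $\Gamma=1+1/A<2$, and define

$$\chi(t)=A^{-1}\psi\big(\max\{A(t-1),-1\}\big)\qquad(t\ge0).$$

Then $\chi\le\Gamma$, with equality on $[0,1-1/A]$. By (2.4),

$$\chi(t)+t\ge\Gamma,\quad\text{with equality exactly at }t=0\text{ and }t=1.\tag{2.6}$$

The instance $I(\Phi)$ has one *legacy system* for each account or filler $i$, of size $p_i$, and one *candidate system* for each option $b$. Their payoffs are

$$f_i=(1+\varepsilon_0x_i)\,p_i\,\chi(y_i/p_i),\qquad\varepsilon_0=\frac{\min_bD_b}{2B},\tag{2.7}$$

$$f_b=\rho_b\,(x_b-q_b)^+\,\psi\Big(\frac{y_b-(1-\sigma_b)}{D_b}\Big),\qquad q_b=1-\frac{D_b}{\rho_b}.\tag{2.8}$$

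For either law and any $u_0\ge0$, the function $\psi(u-u_0)$ is a positive multiple of $\psi(au)$ for some $a>0$. Hence these payoffs have the form (1.1). A legacy system has $q_i=0$, $s_i=1/\varepsilon_0$ and $r_i=(1-1/A)p_i$. A candidate has $s_b=r_b=0$. Since $q_b>1-\delta/2$, at most one candidate can be completed.

Define

$$V_0=\Gamma\sum_{i\text{ legacy}}p_i-\tfrac12 .$$

Let $y^{bT}\in\Delta$ give each account in $T$ and the filler $(b,T)$ its size, and give $1-\sigma_b$ to candidate $b$. For a partial or final allocation $y$, the *waste* $\Omega_{bT}(y)$ is the amount spent outside these systems. Waste cannot decrease during play.

**Lemma 7.** *There is a constant $\kappa\in(0,1)$ with the following property. Suppose $x\in\Delta$ is supported on the candidates, and $x_b=1-\omega$ with $\omega\le\kappa$. Then every $y\in\Delta$ satisfies*

$$F(x,y)-V_0\ \ge\ \min\Big\{\kappa,\ \min_{T\in\mathcal T_b}\Omega_{bT}(y)-\rho_b\omega-\omega^2/\kappa\Big\}.$$

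**Proof.** Take $\kappa\le\min_bD_b/4$, and put $u=(y_b-1+\sigma_b)/D_b$. Using $|y|=1$, one obtains

$$F(x,y)-V_0=S_b(y)-\rho_b\,\omega\,\psi(u),$$

where

$$S_b(y)=\sum_{i\text{ legacy}}\big[p_i\chi(y_i/p_i)+y_i-\Gamma p_i\big]+\sum_{b'\ne b}y_{b'}+D_b\big[\psi(u)+u-1\big].$$

The function $S_b$ does not depend on $\Phi$. By (2.4) and (2.6), its terms are nonnegative. They all vanish only if each legacy system receives $0$ or $p_i$, and these amounts total $\sigma_b$. By Lemma 6, the zeros of $S_b$ are the points $y^{bT}$.

Consider the neighborhood of $y^{bT}$ in which $|u|<1$ and $y_i<r_i$ for all legacy systems not funded by $y^{bT}$. The bracket for each such system equals $y_i$. By (2.5), in this neighborhood

$$F-V_0\ \ge\ \Omega_{bT}(y)+D_bu^2/4-\rho_b\omega-2\omega|u|\ \ge\ \Omega_{bT}(y)-\rho_b\omega-4\omega^2/D_b .$$

Outside these neighborhoods $S_b$ has a positive lower bound by compactness, and $\psi(u)$ is bounded. There $F-V_0\ge\kappa$, once $\kappa$ is small enough. ∎

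**Lemma 8.** *Every $I(\Phi)$ has $V_1=V_0$. If $\Phi\le0$ on $\mathbb N^m$, then $V_K=V_0$ for all $K$.*

**Proof.** Lemma 7 with $\omega=0$ gives $V_1\ge V_0$. For the upper bounds, let $U$ denote the x-player's spending on legacy systems, and put $\bar x_b=x_b+U/B$. The vector $\bar x$ is nondecreasing during play and has the same total as $x$.

First consider a final position with the following properties, for some $b$, some $T\in\mathcal T_b$ and some $\omega\ge0$:

- no candidate other than $b$ is completed, and $\bar x_b\le1-\omega$;
- the accounts in $T$ and the filler $(b,T)$ have received their sizes from the y-player, and $y_b\ge1-\sigma_b-\rho_b\omega$.

The legacy systems then pay at most $\Gamma\sum p_i-\sigma_b+2\varepsilon_0U$. By (2.4) and the inequality $(1-t)e^t\le1$,

$$f_b\le\big(D_b-\rho_b\omega-\rho_bU/B\big)^+e^{\rho_b\omega/D_b}\le\big(D_b-\rho_bU/B\big)^+\le D_b-2\varepsilon_0U.$$

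The last step uses $\rho_b\ge D_b$ and $U\le1$. Addition gives $F\le V_0$.

In the static game the y-player reaches such a position, with $\omega=0$, by playing $y^{bT}$ for the best-funded candidate $b$. Thus $V_1=V_0$.

Now assume $\Phi\le0$ on $\mathbb N^m$, and fix $K$. Until each player has spent $\delta$, the y-player treats the increments of $\bar x$ on mode options as calls and answers them by Lemma 4. He divides the weight of each action equally among its $N$ copies. He matches the remaining increments of $\bar x$ with payments to the reserve account. If the level $\delta$ falls inside an installment, he splits that installment proportionally.

At level $\delta$, every option satisfies

$$\min_{T\in\mathcal T_b}\Omega_{bT}(y)\le\rho_b(\delta-\bar x_b).\tag{2.9}$$

For a mode option this is an equality. For a test option the left side is $\min_\ell\ell\cdot\zeta\le\rho_b|\zeta|$, and $|\zeta|\le\delta-\bar x_b$.

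Choose $b$ with the largest $\bar x_b$, put $\omega=\delta-\bar x_b$, and choose $T$ attaining the minimum in (2.9). Every other option has $\bar x_{b'}\le\delta/2$. Its final funding is therefore at most $1-\delta/2<q_{b'}$. The final value of $\bar x_b$ is at most $1-\omega$.

No account has yet received more than $\delta$, and hence none has received more than its size. The y-player now completes $T$ and its filler and gives the rest to candidate $b$. This is feasible because $\sigma_b+\delta<1$. By (2.9), candidate $b$ receives at least $1-\sigma_b-\rho_b\omega$. The final position has the properties above, so $V_K\le V_0$. ∎

For partial allocations with $|x|=|y|=t$, define the *excess*

$$E(x,y)=\max_b\Big[\min_{T\in\mathcal T_b}\Omega_{bT}(y)-\rho_b(t-x_b)\Big].$$

This function is positively homogeneous. Let $\zeta(y)$ be the record obtained by adding the y-player's spending over the copies of each action.

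**Lemma 9.** *Suppose $x$ is supported on the candidates of mode options and $E(x,y)\le\theta$, where $\theta\ge0$. Then $|\xi(\zeta(y))-x|=O(\theta)$, and every test at $\zeta(y)$ is at most $O(\theta)$.*

**Proof.** Let $M$ be the number of modes. Let $G_\mu$ be the y-player's spending on the filler and the candidate of mode option $\mu$, and put $G=\sum G_\mu$. That option gives

$$x_\mu\le\xi_\mu+G_\mu+\theta.$$

Hence $t\le|\zeta|+G+M\theta$.

For the zero test, select the best-funded half of the copies of each action. This option gives $|\zeta|/2+G\le t/2+\theta$. The last two inequalities imply $G\le(M+2)\theta$. Therefore

$$\sum_\mu(x_\mu-\xi_\mu)^+\le(2M+2)\theta.$$

Since $|\xi|=|\zeta|\le t=|x|$, both $|\xi-x|$ and $t-|\zeta|$ are $O(\theta)$.

For any test (2.3), form each $H_\ell$ from the best-funded copies of each action. The spending on $H_\ell$ is at least $\ell\cdot\zeta$, and all of it is waste for the complementary set. Thus (2.3) is at most $\theta+\rho(t-|\zeta|)=O(\theta)$. ∎

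**Theorem 10.** *Fix $m,g\ge1$ and either law (1.2). There are constants $n$, $V_0$ and $C$ such that each $\Phi\in\mathcal P$ with $|\Phi|\le1$ has an instance $I(\Phi)$ of (1.1), with $n$ systems and the following properties.*

*(a) The data are rational functions over $\mathbb F$ of the coefficients of $\Phi$, without poles for $|\Phi|\le1$. Only some of the $v_i$ and $q_i$ vary with $\Phi$.*

*(b) $V_1=V_0$.*

*(c) If $\Phi\le0$ on $\mathbb N^m$, then $V_K=V_0$ for every $K$.*

*(d) If $k\in\mathbb N^m$ and $\Phi(k)>0$, then $V_\infty\ge V_0+\Phi(k)^2\,(2+|k|)^{-C}$.*

**Proof.** Part (a) follows from (2.7) and (2.8), because $(1-\sigma_b)/D_b$ is an integer and the rates are positive and affine in $\Phi$. Parts (b) and (c) are Lemma 8.

For (d), take a word $W$ for $k$ as in Lemma 3(iii), and let $L$ be its length. Put

$$\theta=C_2^{-L-1}\operatorname{acc}(P_W\pi)=(\gamma/C_2)^{L+1}\Phi(k)\in(0,1],$$

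where $C_2\geq1$ is a sufficiently large constant. Choose a rational $\varepsilon$ between $\kappa\theta/36$ and $\kappa\theta/18$. Choose $K$ so that every $\varepsilon|X^i|$ is a multiple of $1/K$.

The x-player makes the calls of $W$, scaled by $\varepsilon$, as part payments on the candidates of the mode options. After each call and the y-player's reply, he examines the excess. At one of these $L+1$ moments it exceeds $\varepsilon\theta$. Otherwise, after division by $\varepsilon$, Lemmas 9 and 5 would give

$$\operatorname{acc}(P_W\pi)\le C_1^{L+1}\,O(\theta),$$

which is false when $C_2$ is large.

At the first such moment, let $t<3\varepsilon$ be the amount spent and let $b$ attain the excess. The x-player gives all his remaining funds to candidate $b$. Its final funding is $1-\omega$, where $\omega$ is the current value of $t-x_b$. In particular $\omega<3\varepsilon\le\kappa$. Since waste cannot decrease, Lemma 7 gives

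$$V_K-V_0\ \ge\ \min\{\kappa,\ \varepsilon\theta-9\varepsilon^2/\kappa\}\ \ge\ \kappa\theta^2/72 .$$

The bound $L\le m\log_2(2+2|k|)$ now gives (d). ∎

The remaining statements hold for both laws. Recall that an expansion of the real field is *o-minimal* if every definable subset of the line is a finite union of points and intervals. The real field with exponentiation is o-minimal [16]. For fixed $n$ and $K$, the value $V_K$ is definable in it as a function of the data. So is any quantity obtained from (1.1) by finitely many algebraic operations, maxima and minima, as in Algorithm 11 of [1].

**Corollary 11.** *For some fixed $n$, the phased value, as a function of the data, is not definable in any o-minimal expansion of the real field.*

**Proof.** For $0\le z\le1$, put $\Phi_z(k)=\frac12(1-zk)(zk+z-1)$. Then $|\Phi_z|\le1$. For $k\in\mathbb N$, the value $\Phi_z(k)$ is positive exactly when $zk<1<z(k+1)$. Thus $I(\Phi_z)$ has $V_\infty=V_0$ exactly for

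$$z\in\{0\}\cup\{1,\tfrac12,\tfrac13,\dots\}.$$

This set is infinite and contains no interval. Since the data are rational functions of $z$, it would be definable if $V_\infty$ were. ∎

A *rational family* is a family of instances with fixed $n$, indexed by $z\in[0,1]^l$, whose data are rational functions over $\mathbb F$ without poles on the cube. A subset of the cube is *effectively closed* if it is obtained by removing a recursively enumerable collection of open balls with rational centers and radii.

**Corollary 12.** *A subset of $[0,1]^l$ is the set of neutral parameters of some rational family if and only if it is effectively closed. In particular, for some fixed $n$, no algorithm decides whether an instance of (1.1) with $n$ systems and data in $\mathbb F$ is neutral.*

**Proof.** In a rational family, $V_K$ is a computable function of $z$, uniformly in $K$, because maxima and minima over simplices preserve computability. Hence $\bigcup_K\{z:V_K>V_1\}$ is effectively open.

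Conversely, let $Z$ be effectively closed, and put $\hat z=(1,z,\sum z_i^2)$. Each removed ball has the form $\{z:c\cdot\hat z>0\}$ for an integer vector $c$. These vectors form a recursively enumerable set $\mathcal R$.

By the Davis–Putnam–Robinson–Matiyasevich theorem [17], every recursively enumerable set of tuples of natural numbers is a projection of the set of natural zeros of an integer polynomial. There is thus an integer polynomial $Q$ such that, for natural vectors $k'$ and $k''$,

$$k'-k''\in\mathcal R\iff Q(k',k'',k''')=0\ \text{ for some natural vector }k'''.$$

Writing $c=k'-k''$, put

$$\Phi_z=c\cdot\hat z-l\,(c\cdot c)\,Q^2 .$$

The entries of $\hat z$ lie in $[0,l]$, so $c\cdot\hat z\le l\,(c\cdot c)$ for integer $c$. At a natural point, therefore, $\Phi_z>0$ exactly when $Q=0$ and $c\cdot\hat z>0$. Such a point exists exactly when $z\notin Z$. Divide $\Phi_z$ by a fixed integer so that $|\Phi_z|\le1$ on the cube, and apply Theorem 10.

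For the last assertion, remove $(\frac1{j+1},\frac1j)$ from $[0,1]$ whenever the $j$th Turing machine halts. The instance at the midpoint of that interval is neutral exactly when the machine does not halt. ∎

The difficulty extends from exact comparison to accurate computation.

**Corollary 13.** *Unless P = NP, there is a fixed $n$ for which no algorithm computes $V_\infty$ within $\varepsilon$ in time polynomial in $\log(1/\varepsilon)$ and the length of the data.*

**Proof.** Given positive integers $c_1,c_2,c_3$ in binary, it is NP-complete to decide whether $c_1X^2+c_2Y=c_3$ has a solution in positive integers [18]. Let $\Phi$ be

$$1-2\big(c_1(k_1+1)^2+c_2(k_2+1)-c_3\big)^2,$$

divided by the norm of its coefficient vector. Apply Theorem 10 with $m=2$ and $g=4$. The data of $I(\Phi)$ are computable in polynomial time.

If there is no solution, then $V_\infty=V_0$. Any solution has $X,Y\le c_3$, so part (d) gives $V_\infty\ge V_0+(c_1+c_2+c_3)^{-O(1)}$ when there is one. Since $V_0$ is a fixed element of $\mathbb F$, a number of digits linear in the input length distinguishes the two cases. ∎

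## III. OBSERVATIONS AND CONCLUSIONS

The phased value can still be approximated. By Lemma 1, $O(\Lambda/\varepsilon)$ installments give accuracy $\varepsilon$. Either player can round his moves in $\Delta$ to a grid of mesh $\varepsilon/(n\Lambda)$ at a cost of $O(\varepsilon)$. Backward induction over cumulative allocations then takes a number of operations polynomial in $\Lambda/\varepsilon$ for fixed $n$. Corollary 11 shows that this limiting procedure cannot be replaced by a finite enumeration of static games of the kind used in [1].

Phasing can matter with only two systems. Take the exponential law with $v_i=a_i=1$, $q_i=s_i=0$ and $r_i=2/3$. The y-player can counter only one system, so $V_1=(1+e^{-1/3})/2$ and $\bar V=1$. By Theorem 2 the instance is not neutral. Its static optimum $(\frac12,\frac12)$ lies at a corner of the security function and is not optimal against the reply $(1,0)$. The local saddle property asserted in Theorem 9 of [1] therefore needs a further hypothesis. That theorem has not been used here.

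The negative results concern the model as a whole. Under the exponential law the constructed instances meet the standing assumptions of [1], but they have a very large number of systems and many exactly tied static plans. The gain guaranteed by Theorem 10(d) is small. Nothing is claimed about typical data, and operating costs have not been modeled.

Two questions remain. Theorem 2 gives a finite criterion when the x-player's prices are removed. Is neutrality still undecidable in (1.1) when, instead, the y-player's prices or the prior investments are removed? And what is the least number of systems for which the phased value has no finite formula?

## IV. ACKNOWLEDGMENT

Several devices are borrowed. The passage to stochastic matrices in Lemma 3 is due to Turakainen [12]. It is combined with Diophantine equations in [14], and the use of fixed matrices with a variable initial distribution follows [13]. The shipping game is a work-conserving fluid network, and the bound in Lemma 4 is of the kind familiar from the reflection map of [15]. Letting one player end a simulation in order to punish an error is standard in timed games; see [11].
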